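# A Short Proof of the Páles–Zeidan Conditions for a Strong Local Minimum under State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct proof is given of the first- and second-order necessary conditions of Páles and Zeidan for a strong local minimum. The control set is arbitrary, and the state constraint is an inclusion into a closed convex set with nonempty interior. As in the original theorem, the dynamics are continuous, and the data are strictly differentiable along the optimal process and twice differentiable in a given critical direction of time and state, with suitable uniformity in time. The proof consists of one fixed point argument and one separation. The Lipschitz hypothesis at fixed control values is not needed.

**Key words:** Critical pair, Minimum principle, Schauder's theorem, Second-order necessary conditions, State constraints

## 1. Introduction

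We are concerned with the problem

$$(\mathcal P)\qquad \text{Minimize }\ \ell(x(0),x(1))\ \text{ subject to}$$

$$\dot x(t)=f(t,x(t),u(t))\quad\text{for a.e. }t\in[0,1],\tag{1.1}$$

$$b(x(0),x(1))=0,\tag{1.2}$$

$$k(t,x(t))\in S\quad\text{for all }t\in[0,1],\tag{1.3}$$

$$u(t)\in U\quad\text{for a.e. }t\in[0,1].\tag{1.4}$$

The unknowns are an absolutely continuous arc $x$ in $\mathbb R^n$ and a measurable control $u$. Nothing is assumed about $U\subset\mathbb R^m$, while $S\subset\mathbb R^\kappa$ is closed, convex and has interior points. Pairs obeying (1.1)–(1.4) are *admissible*. An admissible pair $(\hat x,\hat u)$ is a *strong local minimum* if no admissible pair with $x$ in some uniform neighborhood of $\hat x$ has smaller cost.

Páles and Zeidan [10, Theorem 3.1] showed that, at a regular strong local minimum, every regular critical variation of time and state admits Pontryagin multipliers satisfying a second-order inequality with a curvature term. Their argument, parts of which are deferred to [11], stops the clock at a dense sequence of instants and spreads a dense sequence of control values over each of the resulting intervals. The second-order theory of weak minima from [9] is applied to this new problem, and the multipliers are carried back to the original time. Finally, the curvature term is identified through an integral representation of a support function [10, Theorem 2.4].

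Related conditions have since been obtained in other settings. Frankowska and Osmolovskii [4] treat finitely many state and final-point inequalities by separating a convex set of second-order tangents derived from a relaxed inclusion. Avakov and Magaril-Il'yaev [2] handle endpoint constraints with twice continuously differentiable data by mixing controls and proving an inverse mapping theorem based on Brouwer's theorem. These two works are the closest to ours in method. Ioffe [7], working with bounded controls and a scalar state inequality, derives a stronger type of condition under different assumptions by Ekeland's principle, relaxation and nonsmooth penalization.

Our purpose is to prove the whole theorem of [10] from textbook tools. We realize second-order variations by trajectories, solving the state equation and the endpoint equation together with Schauder's theorem. A single separation then produces all the multipliers and the curvature term. No auxiliary control problem, earlier multiplier rule, relaxation theorem or formula for the support function is used, and no limit of multipliers is taken.

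The individual devices are classical. Parabolic variations go back to Dubovitskii and Milyutin [3], and rapid switching of controls was used by Gamkrelidze [5]. Halkin [6] used a fixed point theorem to dispense with continuous differentiability. Lemma 3.1 adapts Kawasaki's treatment of the envelope-like effect [8]. The combination of disintegration with Jensen's inequality is taken from the usual proof of Reshetnyak's semicontinuity theorem [1].

Section 2 fixes the terminology and states the tools. The theorem and its proof occupy Section 3.

## 2. Notation and Terminology

Spaces $\mathscr C$ of continuous functions carry the maximum norm $\|\cdot\|$. The Lebesgue measure and the indicator of a set $A$ are denoted by $|A|$ and $\chi_A$.

A map $H$ has the *strict derivative* $H'(\hat z)$ at $\hat z$ if for each $\eta>0$ there is $\delta>0$ with

$$|H(z_1)-H(z_2)-H'(\hat z)(z_1-z_2)|\le\eta|z_1-z_2|\tag{2.1}$$

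for all $z_1,z_2$ of its domain within $\delta$ of $\hat z$. Its *second derivative in the direction* $d$ is

$$H''(\hat z;d):=\lim_{s\to0+}2s^{-2}\big[H(\hat z+sd)-H(\hat z)-sH'(\hat z)d\big].\tag{2.2}$$

Suppose that $H,\hat z,d$ depend on $t\in[0,1]$. These derivatives exist *uniformly* if $\delta$ is independent of $t$, respectively if the limit (2.2) is uniform. They exist *$\mathcal L^1$-uniformly* if, with $\delta$ independent of $t$, (2.1) holds for a.e. $t$ with $\eta$ replaced by some $\rho_\eta(t)\ge0$ with $\int_0^1\rho_\eta\le\eta$, respectively if the limit (2.2) holds in $\mathcal L^1$. The latter term is not spelled out in [10]. The meaning adopted here includes the case of errors bounded by $\eta$ times a fixed integrable function.

We write $\delta^*(\cdot|S)$ for the support function of $S$ and $N(z|S)$ for its normal cone at $z$. Given continuous functions $z:[0,1]\to S$ and $d:[0,1]\to\mathbb R^\kappa$, put

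$$\gamma(t,\xi):=\delta^*(\xi|S)-\xi^Tz(t)\in[0,\infty].$$

This function is lower semicontinuous, and it vanishes exactly when $\xi\in N(z(t)|S)$. Assume that, for some $M>0$,

$$(\xi^Td(t))^2\le M|\xi|\,\gamma(t,\xi)\quad\text{whenever }\xi^Td(t)>0.\tag{2.3}$$

With the convention $1/\infty=0$, define

$$e(t,\xi):=\begin{cases}-\dfrac{(\xi^Td(t))^2}{4\gamma(t,\xi)}&\text{if }\xi^Td(t)>0,\\[2mm] 0&\text{otherwise.}\end{cases}$$

Thus $-M|\xi|/4\le e(t,\xi)\le0$. Set

$$\mathbb E(z,d|S)(t,\xi):=\begin{cases}\liminf\limits_{(t',\xi')\to(t,\xi)}e(t',\xi')&\text{if }\xi\in N(z(t)|S)\text{ and }\xi^Td(t)=0,\\ +\infty&\text{otherwise.}\end{cases}\tag{2.4}$$

In [10, (2.4)] the lower limit is restricted to points with $\xi'^Td(t')>0$, and it is replaced by $0$ if no such points approach $(t,\xi)$. This gives the same function, because $e\le0$ and $e$ vanishes at the other points.

By $\overline{\mathrm{co}}\,\mathbb E(z,d|S)$ we mean the greatest minorant of $\mathbb E(z,d|S)$ that is lower semicontinuous in $(t,\xi)$ and convex in $\xi$. It is positively homogeneous in $\xi$. Indeed, $\mathbb E$ is, so the class of such minorants $\varphi$ is invariant under $\varphi\mapsto a^{-1}\varphi(t,a\xi)$ for $a>0$.

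Besides linear differential equations and the theorems of Hahn–Banach, Riesz, Arzelà–Ascoli and Jensen, we use two standard results.

*Schauder's theorem.* A continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact.

*Disintegration* [1, Theorem 2.28]. Let $\nu\ge0$ be a finite Borel measure on $[0,1]\times\mathbb R^j$ with first marginal $\pi$. Then $d\nu=d\nu_t\,d\pi(t)$ for a measurable family of probability measures $\nu_t$ on $\mathbb R^j$.

## 3. Main Result

Fix an admissible pair $(\hat x,\hat u)$ and a tube $\mathcal T:=\{(t,x):0\le t\le1,\ |x-\hat x(t)|<\varepsilon\}$. The functions $\ell$ and $b$ are defined near $(\hat x(0),\hat x(1))$ and take values in $\mathbb R$ and $\mathbb R^r$. A hat indicates evaluation along $(\hat x,\hat u)$, and $\mathcal H(t,x,u,p):=p^Tf(t,x,u)$.

The pair $(\hat x,\hat u)$ is *regular* if:

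- (R₁) $\ell$ and $b$ are strictly differentiable at $(\hat x(0),\hat x(1))$.
- (R₂) $f$ is continuous on $\mathcal T\times U$, the maps $f(\cdot,\cdot,\hat u(t))$ are strictly differentiable at $(t,\hat x(t))$ $\mathcal L^1$-uniformly, and $\hat f,\hat f_t,\hat f_x$ are integrable.
- (R₃) $k$ is continuous on $\mathcal T$ and uniformly strictly differentiable at $(t,\hat x(t))$, and $\hat k_t,\hat k_x$ are continuous.

These are the hypotheses of [10], without the local Lipschitz condition imposed there on $f(\cdot,\cdot,u)$ for each $u\in U$.

Let $\delta\theta:[0,1]\to\mathbb R$ be Lipschitz and $\delta x:[0,1]\to\mathbb R^n$ absolutely continuous. The pair $(\delta\theta,\delta x)$ is *critical* if:

- (C₁) $\hat\ell_{x_0}\delta x(0)+\hat\ell_{x_1}\delta x(1)\le0$.
- (C₂) $\hat b_{x_0}\delta x(0)+\hat b_{x_1}\delta x(1)=0$.
- (C₃) $\delta\theta(0)=\delta\theta(1)=0$.
- (C₄) $\dot{\delta x}=\hat f_x\delta x+\hat f_t\delta\theta+\hat f\,\dot{\delta\theta}$ a.e.
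- (C₅) The functions $z:=\hat k$ and $d:=\hat k_t\delta\theta+\hat k_x\delta x$ satisfy (2.3) for some $M>0$.

A critical pair is *regular* if the following second directional derivatives exist:

- (R₄) $\hat\ell''$ and $\hat b''$, those of $\ell$ and $b$ at $(\hat x(0),\hat x(1))$ in the direction $(\delta x(0),\delta x(1))$.
- (R₅) $\hat f''(t)$ and $\hat k''(t)$, those of $f(\cdot,\cdot,\hat u(t))$ and $k$ at $(t,\hat x(t))$ in the direction $(\delta\theta(t),\delta x(t))$, the former $\mathcal L^1$-uniformly and the latter uniformly.

**THEOREM 3.1** (Páles and Zeidan). *Suppose that $(\hat x,\hat u)$ is a regular strong local minimum of $(\mathcal P)$ and that $(\delta\theta,\delta x)$ is a regular critical pair. Then there are $\lambda\ge0$, $\beta\in\mathbb R^r$, an absolutely continuous $p:[0,1]\to\mathbb R^n$ and a finite regular $\mathbb R^\kappa$-valued Borel measure $\mu$, not all zero, such that, with*

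$$P(t):=p(t)+\int_{]t,1]}\hat k_x^T\,d\mu,$$

*one has*

$$\frac{d\mu}{d|\mu|}(t)\in N(\hat k(t)|S)\quad\text{for }|\mu|\text{-a.e. }t,\tag{3.1}$$

$$\dot p^T=-P^T\hat f_x\quad\text{a.e.},\tag{3.2}$$

$$-p(0)^T=\lambda\hat\ell_{x_0}+\beta^T\hat b_{x_0}+\Big(\int_{[0,1]}\hat k_x^T\,d\mu\Big)^T,\tag{3.3}$$

$$p(1)^T=\lambda\hat\ell_{x_1}+\beta^T\hat b_{x_1},\tag{3.4}$$

$$\min_{u\in U}\mathcal H(t,\hat x(t),u,P(t))=\mathcal H(t,\hat x(t),\hat u(t),P(t))\quad\text{for a.e. }t,\tag{3.5}$$

*and*

$$\begin{aligned}\lambda\hat\ell''+\beta^T\hat b''&+\int_{[0,1]}(\hat k'')^Td\mu+\int_0^1P^T\big[\hat f''+2\dot{\delta\theta}\,(\hat f_t\delta\theta+\hat f_x\delta x)\big]dt\\ &\ge2\int_{[0,1]}\overline{\mathrm{co}}\,\mathbb E(\hat k,d|S)\Big(t,\frac{d\mu}{d|\mu|}(t)\Big)\,d|\mu|(t).\end{aligned}\tag{3.6}$$

The last integrand on the left is $\hat{\mathcal H}''+2\dot{\delta\theta}\,\hat{\mathcal H}'$ in the notation of [10].

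*Proof.* For small $s>0$ and $w\in\mathscr C([0,1],\mathbb R^n)$, put

$$\theta_s(t):=t+s\,\delta\theta(t),\qquad y_s(w):=\hat x+s\,\delta x+s^2w.$$

By (C₃), $\theta_s$ is an increasing bi-Lipschitz map of $[0,1]$ onto itself. Introduce the affine maps

$$\begin{aligned}Q_\ell(w)&:=\hat\ell_{x_0}w(0)+\hat\ell_{x_1}w(1)+\tfrac12\hat\ell'',\\ Q_b(w)&:=\hat b_{x_0}w(0)+\hat b_{x_1}w(1)+\tfrac12\hat b'',\\ Q_k(w)&:=\hat k_xw+\tfrac12\hat k'',\\ Q_f(w)&:=\hat f_xw+\tfrac12\hat f''+\dot{\delta\theta}\,(\hat f_t\delta\theta+\hat f_x\delta x).\end{aligned}$$

The function $\hat k''$ is continuous, being a uniform limit of continuous functions. By (R₂), there is $\delta>0$ such that, for a.e. $t$,

$$|f(\tau,x,\hat u(t))|\le|\hat f(t)|+\delta\big(|\hat f_t(t)|+|\hat f_x(t)|+\rho_1(t)\big)\tag{3.7}$$

for $(\tau,x)\in\mathcal T$ within $\delta$ of $(t,\hat x(t))$. The right side is integrable. In particular, the quotients defining $\hat f''$ are integrable, and so is $\hat f''$.

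Abbreviate $\ell(y(0),y(1))$ to $\ell[y]$, and likewise for $b$. Uniformly for $w$ in bounded sets, we have

$$\begin{aligned}\ell[y_s(w)]&\le\ell[\hat x]+s^2Q_\ell(w)+o(s^2),\\ b[y_s(w)]&=s^2Q_b(w)+o(s^2),\\ k(\theta_s,y_s(w))&=\hat k+sd+s^2Q_k(w)+o(s^2)&&\text{in }\mathscr C,\\ \dot\theta_s\,f(\theta_s,y_s(w),\hat u)&=\hat f+s\,\dot{\delta x}+s^2Q_f(w)+o(s^2)&&\text{in }\mathcal L^1.\end{aligned}\tag{3.8}$$

To see this, remove the increment $s^2w$ by (2.1), expand what remains by (2.2), and use (C₁), (C₂) and (C₄).

Let $\mathcal G$ be the set of finite nonnegative linear combinations of the functions

$$g_{I,v}:=\chi_I\,\big(f(\cdot,\hat x,v)-\hat f\big),\qquad I\subset[0,1]\text{ an interval},\quad v\in U.$$

Our second-order variations form the convex set

$$\mathcal W:=\{w\text{ absolutely continuous}:\ \dot w-Q_f(w)\in\mathcal G\}.$$

Both $w(0)\in\mathbb R^n$ and $\dot w-Q_f(w)\in\mathcal G$ can be prescribed freely. We first realize such variations by trajectories.

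**PROPOSITION 3.1.** *Let $\Sigma\subset\mathbb R^r$ be a simplex with $0$ in its interior, and let $\sigma\mapsto w_\sigma$ be an affine map of $\Sigma$ into $\mathcal W$ with $Q_b(w_\sigma)=\sigma$. Then, for all small $s>0$, there is a pair $(x_s,u_s)$ satisfying (1.1), (1.2) and (1.4) such that $x_s\circ\theta_s=y_s(w^s)$, where $w^s\to w_0$ uniformly as $s\to0+$.*

*Proof.* Interpolating between the vertices of $\Sigma$, we can write

$$\dot w_\sigma=Q_f(w_\sigma)+\sum_{j=1}^Na_j(\sigma)g_j,\qquad g_j=g_{I_j,v_j},\tag{3.9}$$

with affine functions $a_j\ge0$ on $\Sigma$. We shall use the control value $v_j$ on an evenly spread fraction $s^2a_j(\sigma)$ of $I_j$.

For an interval $J\subset[0,1[$ and $\omega\in\mathbb N$, let $J^\omega$ be the set of $t$ for which the fractional part of $\omega t$ lies in $J$. For every integrable $g$,

$$\sup_{J,\ t\in[0,1]}\Big|\int_0^t(\chi_{J^\omega}-|J|)\,g\Big|\to0\quad\text{as }\omega\to\infty.\tag{3.10}$$

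Indeed, $\chi_{J^\omega}-|J|$ is bounded by $1$ and has period $1/\omega$ and mean zero, so its integral over any interval has modulus at most $1/\omega$. This gives (3.10) for step functions, and then by density for all $g$.

For each $s$, choose $\omega$ so that the supremum in (3.10) is at most $s^3$ for each of the $N$ functions $g_j^s:=g_j-s\chi_{I_j}\dot{\delta x}$. Put

$$J_j:=\Big[\tfrac{j-1}N,\ \tfrac{j-1}N+s^2a_j(\sigma)\Big[,\qquad A_j:=I_j\cap J_j^\omega.$$

For small $s$, the sets $A_j$ are disjoint and $|A_j|\le s^2a_j(\sigma)$. Moreover, uniformly in $t$ and $\sigma$,

$$s^{-2}\int_0^t\chi_{A_j}g_j^s=a_j(\sigma)\int_0^tg_j+O(s).\tag{3.11}$$

Let $u_{s,\sigma}$ equal $v_j$ on $A_j$ and $\hat u$ elsewhere, and define

$$F_s(w,\sigma):=s^{-2}\big[\dot\theta_s\,f(\theta_s,y_s(w),u_{s,\sigma})-\hat f-s\,\dot{\delta x}\big].$$

If $w$ is absolutely continuous and $\dot w=F_s(w,\sigma)$, a change of variable shows that

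$$x_s:=y_s(w)\circ\theta_s^{-1},\qquad u_s:=u_{s,\sigma}\circ\theta_s^{-1}\tag{3.12}$$

satisfy (1.1) and (1.4).

Uniformly for bounded $w$ and $\sigma\in\Sigma$, we have

$$F_s(w,\sigma)=Q_f(w)+s^{-2}\sum_j\chi_{A_j}g_j^s+o(1)\quad\text{in }\mathcal L^1.\tag{3.13}$$

Outside the sets $A_j$, this is the last line of (3.8). On $A_j$, the difference

$$s^2F_s(w,\sigma)-g_j^s=\dot\theta_s\,f(\theta_s,y_s(w),v_j)-f(\cdot,\hat x,v_j)$$

tends to zero in $\mathcal L^\infty$ by the continuity of $f$. Since $|A_j|=O(s^2)$, the integrals over $A_j$ of both $|F_s-s^{-2}g_j^s|$ and $|Q_f(w)|$ tend to zero. This proves (3.13).

By (3.11) and (3.13), the remainder

$$R_s(w,\sigma)(t):=\int_0^t\Big[F_s(w,\sigma)-Q_f(w)-\sum_ja_j(\sigma)g_j\Big]$$

tends to zero in $\mathscr C$, uniformly for bounded $w$ and $\sigma\in\Sigma$.

For fixed small $s$, the integrands have a common integrable majorant, by (3.7) and the continuity of the maps $f(\cdot,\cdot,v_j)$. They converge a.e. when $(w_i,\sigma_i)\to(w,\sigma)$, because, for all but finitely many $t$, we eventually have $u_{s,\sigma_i}(t)=u_{s,\sigma}(t)$. Hence, on the bounded set considered, $R_s$ is continuous by dominated convergence and has relatively compact range by the Arzelà–Ascoli theorem.

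Let $\Lambda$ be the bounded linear operator on $\mathscr C([0,1],\mathbb R^n)$ determined by the Volterra equation $(\Lambda h)(t)=h(t)+\int_0^t\hat f_x\Lambda h$. Consider the map

$$\Phi_s(h,\sigma):=\big(R_s(w,\sigma),\ \sigma-s^{-2}b[y_s(w)]\big),\qquad\text{where }w:=w_\sigma+\Lambda h.$$

Its second component is continuous, since $b$ is Lipschitz near $(\hat x(0),\hat x(1))$ by (R₁). By (3.8), this component equals $Q_b(w_\sigma)-Q_b(w)+o(1)$. Its norm is therefore at most $C\|h\|+o(1)$, where $C$ depends only on $\Lambda$, $\hat b_{x_0}$ and $\hat b_{x_1}$.

Fix $\eta>0$ so that $\Sigma$ contains the closed ball of radius $(C+1)\eta$ about $0$. For small $s$, $\Phi_s$ maps $\{\|h\|\le\eta\}\times\Sigma$ into itself, so Schauder's theorem gives a fixed point $(h_s,\sigma_s)$. Put $w^s:=w_{\sigma_s}+\Lambda h_s$.

The equation $h_s=R_s(w^s,\sigma_s)$ and (3.9) show that $w^s$ is absolutely continuous and $\dot w^s=F_s(w^s,\sigma_s)$. The second fixed point equation reads $b[y_s(w^s)]=0$. Thus (3.12) satisfies (1.1), (1.2) and (1.4). Finally, $h_s=R_s(w^s,\sigma_s)\to0$ and $|\sigma_s|\le C\|h_s\|+o(1)\to0$, so $w^s\to w_0$. □

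We turn to the state constraint. Let $\gamma$, $e$ and $\mathbb E$ be the functions of Section 2 formed with $\hat k$ and $d$. Let $K$ consist of those points $(t,\xi,c)$ in the closure of the graph of $e$ for which

$$|\xi|=1,\qquad\xi\in N(\hat k(t)|S),\qquad\xi^Td(t)=0.$$

The set $K$ is compact, possibly empty, and (2.4) gives

$$\mathbb E(t,\xi)\le c\quad\text{for }(t,\xi,c)\in K.\tag{3.14}$$

**LEMMA 3.1.** *Let $\psi_s\to\psi$ in $\mathscr C([0,1],\mathbb R^\kappa)$ as $s\to0+$, and suppose that $\xi^T\psi(t)<c$ for all $(t,\xi,c)\in K$. Then $\hat k+sd+s^2\psi_s$ takes all its values in $S$ when $s>0$ is small.*

*Proof.* Otherwise the value at some $t_i$ lies outside $S$ for a sequence $s_i\to0+$. Separating this value from $S$, we find a unit vector $\xi_i$ with

$$0\le\gamma(t_i,\xi_i)\le s_i\,\xi_i^Td(t_i)+s_i^2\,\xi_i^T\psi_{s_i}(t_i).\tag{3.15}$$

Passing to a subsequence, assume that $(t_i,\xi_i,e(t_i,\xi_i))\to(t,\xi,c)$. By (3.15), $\gamma(t,\xi)=0$ and $\xi^Td(t)\ge0$. Now (2.3) forces $\xi^Td(t)=0$, so $(t,\xi,c)\in K$. Also,

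$$\xi_i^T\psi_{s_i}(t_i)\ \ge\ \frac{\gamma(t_i,\xi_i)}{s_i^2}-\frac{\xi_i^Td(t_i)}{s_i}\ \ge\ e(t_i,\xi_i).$$

The last inequality is trivial if $\xi_i^Td(t_i)\le0$, and it follows by completing the square otherwise. In the limit $\xi^T\psi(t)\ge c$, a contradiction. □

We can now separate. Define $G(w)\in\mathscr C(K)$ by $G(w)(t,\xi,c):=\xi^TQ_k(w)(t)-c$, with $\mathscr C(\emptyset)=\{0\}$. In $\mathbb R\times\mathbb R^r\times\mathscr C(K)$, consider the convex set

$$\mathcal A:=\{(\alpha,Q_b(w),\phi):\ w\in\mathcal W,\ \alpha>Q_\ell(w),\ \phi>G(w)\text{ on }K\}.$$

We claim that $0$ is not an interior point of $\mathcal A$. If it were, $\mathcal A$ would contain $(0,\sigma,0)$ for every vertex $\sigma$ of a small simplex $\Sigma$ with $0$ in its interior. Choosing corresponding elements of $\mathcal W$ and interpolating, we would get a family $w_\sigma$ as in Proposition 3.1, with $Q_\ell(w_0)<0$ and $G(w_0)<0$ on $K$. By (3.8), the pairs $(x_s,u_s)$ of that proposition then have smaller cost than $(\hat x,\hat u)$ for small $s$. By (3.8) and Lemma 3.1 with $\psi=Q_k(w_0)$, they also satisfy (1.3), since $\theta_s$ is onto. As $x_s\to\hat x$ uniformly, this contradicts strong local minimality.

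It follows that some nonzero continuous linear functional is nonnegative on $\mathcal A$. If $Q_b(\mathcal W)$ lies in an affine hyperplane of $\mathbb R^r$, a suitably oriented normal of that hyperplane is such a functional. If not, $Q_b(\mathcal W)$ contains an $r$-dimensional simplex, and $\mathcal A$ contains all $(\alpha,\sigma,\phi)$ with $\sigma$ in this simplex and with $\alpha$ and $\phi$ above a large constant. Then $\mathcal A$ has interior points, and the Hahn–Banach theorem applies.

By the Riesz theorem, the functional is a triple $(\lambda,\beta,\nu)\ne0$, where $\nu$ is a finite Borel measure on $K$. Since $\alpha$ and $\phi$ may be increased at will, $\lambda\ge0$ and $\nu\ge0$. Letting them decrease to $Q_\ell(w)$ and $G(w)$, we obtain

$$\lambda Q_\ell(w)+\beta^TQ_b(w)+\int_K\xi^TQ_k(w)(t)\,d\nu\ \ge\ \int_Kc\,d\nu\qquad(w\in\mathcal W).\tag{3.16}$$

All the assertions will be read off from this inequality.

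First we construct $\mu$. Disintegrate $d\nu=d\nu_t(\xi,c)\,d\pi(t)$ and set

$$\bar\xi(t):=\int\xi\,d\nu_t,\qquad d\mu:=\bar\xi\,d\pi.$$

The measure $\mu$ is a finite Borel measure on $[0,1]$, hence regular. The integral on the left of (3.16) equals $\int Q_k(w)^Td\mu$.

Let $S$ contain the closed ball of radius $\varrho>0$ about $z_0$. Then

$$\xi^T(\hat k(t)-z_0)\ge\varrho|\xi|\quad\text{for }\xi\in N(\hat k(t)|S).\tag{3.17}$$

For $\pi$-a.e. $t$, the vector $\bar\xi(t)$ is an average of unit vectors of the closed convex cone $N(\hat k(t)|S)$. It therefore lies in this cone, and it is nonzero by (3.17). Thus

$$d|\mu|=|\bar\xi|\,d\pi,\qquad\frac{d\mu}{d|\mu|}=\frac{\bar\xi}{|\bar\xi|}.$$

This proves (3.1). It also shows that $\mu=0$ only if $\nu=0$, so $(\lambda,\beta,\mu)\neq0$.

Write $\varphi:=\overline{\mathrm{co}}\,\mathbb E$. By (3.17), the function $-\frac M{4\varrho}\xi^T(\hat k(t)-z_0)$ lies below $\mathbb E$. Being continuous and linear in $\xi$, it also lies below $\varphi$. So $\varphi$ is bounded below for $|\xi|\le1$, and the following integrals are defined. Homogeneity, Jensen's inequality and (3.14) give

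$$\int\varphi\Big(t,\frac{d\mu}{d|\mu|}\Big)d|\mu|=\int\varphi(t,\bar\xi(t))\,d\pi\le\int_K\varphi(t,\xi)\,d\nu\le\int_Kc\,d\nu.\tag{3.18}$$

Next, define $p$ as the solution of the linear equation (3.2) with terminal value (3.4). For absolutely continuous $w$, integration by parts and Fubini's theorem yield

$$p(1)^Tw(1)+\int_{[0,1]}(\hat k_xw)^Td\mu=\Big(p(0)+\int_{[0,1]}\hat k_x^Td\mu\Big)^Tw(0)+\int_0^1P^T(\dot w-\hat f_xw)\,dt.$$

Let $\Delta$ be the right side of (3.3) minus its left side, and let $\Omega$ be the left side of (3.6). For $w\in\mathcal W$ with $\dot w-Q_f(w)=g$, the last identity turns (3.16) into

$$\Delta\,w(0)+\int_0^1P^Tg\,dt+\tfrac12\Omega\ \ge\ \int_Kc\,d\nu.\tag{3.19}$$

Here $w(0)\in\mathbb R^n$ and $g\in\mathcal G$ are arbitrary. Varying $w(0)$ gives $\Delta=0$, which is (3.3). Taking $g=0$ and using (3.18) gives (3.6).

Finally, taking large multiples of $g_{I,v}$ in (3.19), we get

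$$\int_IP^T\big(f(\cdot,\hat x,v)-\hat f\big)\,dt\ge0$$

for every interval $I$ and every $v\in U$. For each $v$, the integrand is therefore nonnegative a.e. One null set serves for all $v$ in a countable dense subset of $U$, and hence, by the continuity of $f$, for all $v\in U$. This is (3.5), and the theorem is proved. □

**REMARK 3.1.** In [10, (3.9)] the second derivative of $k$ is printed as $\hat k''(t;\delta x(t))$. We have taken it in the direction $(\delta\theta,\delta x)$, as do hypothesis (R₇) and the proof in [10]. The following example shows that this reading is necessary.

Take no endpoint constraint, and let

$$\ell=-x(0),\qquad f=2-4t,\qquad k=x+(t-\tfrac12)^2,\qquad S=\,]-\infty,0].$$

The optimal arc is $\hat x=-2(t-\frac12)^2$. Up to a positive factor, the multipliers are $\lambda=1$, $p=0$ and the unit mass $\mu$ at $\frac12$. For the regular critical pair $\delta\theta=4t(1-t)$, $\delta x=\hat f\,\delta\theta$, one finds $\overline{\mathrm{co}}\,\mathbb E(\frac12,1)=-1$, and (3.6) reads $2-4\ge-2$. Differentiating $k$ in $x$ alone would remove the term $2$ and make the inequality false.
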